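\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Init}{\mathit{Init}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Bounded $\epsilon$-Reach Set Computation without Determinism or Transversality for Linear Hybrid Automata with Generic Dynamics}
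\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider hybrid automata with rational data, compact polyhedral invariants, and dynamics $\dot x=A_lx+u_l$ in each location, under bounds on time and on the number of transitions. Kim, Mitra, and Kumar showed that the reach set of a single initial state can be over-approximated with any prescribed Hausdorff error $\epsilon$ if all transitions are deterministic and transversal. We remove both assumptions, and allow compact semialgebraic initial sets, for generic dynamics. One parameter suffices: if each $A_l$ is replaced by $A_l+s\diag(1,\dots,n)$, then for all but finitely many $s\in(-1,1)$ our algorithm computes an $\epsilon$-reach set of the resulting automaton for every $\epsilon>0$. Exact bounded reachability of a given compact semialgebraic target is likewise decided for all but finitely many $s$. The same holds for almost all matrices $A_l$. The algorithm also terminates in the deterministic and transversal case. No transcendence conjecture is assumed, and an algorithm with no exceptional instances would decide the bounded continuous Skolem problem for rational data.
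\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

\IEEEPARstart{H}{ybrid} automata describe systems in which continuous motion is interrupted by changes of mode, and most questions about their safety are questions about the reach set. Since reachability is undecidable even for very simple dynamics \cite{hkpv}, one usually bounds the time and the number of transitions and computes a superset of the reach set. It is much harder to guarantee that this superset lies within a prescribed distance $\epsilon$ of the true set. Such a guarantee asserts that certain executions exist. When a trajectory appears to graze a switching surface or to pass through a corner, a numerical enclosure does not tell whether the transition takes place, and the two answers can give very different reach sets.

\subsection{Related Work}

The closest work is that of Kim, Mitra, and Kumar \cite{kmk}. For automata with affine dynamics on a polyhedral partition, they compute a bounded $\epsilon$-reach set under three assumptions: there is one initial state, each transition has a unique successor location, and both vector fields cross the switching surface transversally. Collins \cite{collins} treats nonlinear systems with approximately known data. He obtains convergent outer approximations for an upper semantics and convergent inner approximations for a lower semantics, but the two can differ in the presence of tangential or corner contact. For linear systems without switching, Wetzlinger et al.\ \cite{wkba} meet any prescribed Hausdorff error.

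A second line of work relaxes the question. Fr\"anzle \cite{franzle} and Ratschan \cite{ratschan} decide safety when the answer is stable under perturbation of the model, and Gao et al.\ \cite{gao} may answer that a perturbed model is unsafe. Abou El Wafa and Platzer \cite{ap} give a complete calculus for reachability when tests and evolution domains are given by strict inequalities, which excludes exact passage through a corner.

For exact reachability, Lafferriere, Pappas, and Yovine \cite{lpy} handle special matrices, such as diagonalizable ones with rational eigenvalues. For general matrices, even the question whether one trajectory meets a hyperplane in bounded time is, as far as we know, decidable only under Schanuel's conjecture \cite{cow}. This is the \emph{bounded continuous Skolem problem}.

Our method draws on three ideas from model theory. Macintyre and Wilkie \cite{mw} use a transcendence hypothesis to reduce exponential equations to nonsingular systems, which can be checked numerically. Bays, Kirby, and Wilkie \cite{bkw} prove such a hypothesis for generic powers by combining Ax's theorem \cite{ax} with linear disjointness. Jones and Servi \cite{js} deduce that the real field with one generic real power function is decidable relative to the exponent. Generic there means exponentially transcendental, so no algebraic number qualifies. We need several complex exponents that depend algebraically on a parameter, an exact time bound, and a finite exceptional set that serves for all $\epsilon$.

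\subsection{Challenges and Contributions}

Perturbing the dynamics does not restore the assumptions of \cite{kmk}. From a set of initial states, some executions may hit a corner for every nearby system, and they may account for a large part of the reach set (Section~\ref{sec:ex}). Moreover, the same location and the same facet can occur many times along an execution. The resulting equations therefore cannot be made transversal by moving them one at a time, least of all with a single parameter. We show instead that any coincidence which persists as the parameter varies is a consequence of polynomial identities and the law $e^{a+b}=e^ae^b$, and so can be verified exactly.

We work with automata that have rational geometry and dynamics depending polynomially on a parameter $p$ in a compact box. Time and the number of transitions are bounded. Our contributions are the following.
\begin{enumerate}
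\item[(i)] Under an algebraic condition on the family, called admissibility, we compute an $\epsilon$-reach set for every $\epsilon$ and every $p$ outside a closed set of lower dimension (Theorem~\ref{thm:main}). Grazing, corners, branching, motion along faces, and compact semialgebraic initial sets and resets are all allowed. The algorithm also terminates whenever the assumptions of \cite{kmk} hold.
\item[(ii)] For admissible families we decide exact reachability of a compact semialgebraic target outside a set of the same kind (Theorem~\ref{thm:exact}).
\item[(iii)] Every automaton with rational data lies in the admissible family $A_l+s\diag(1,\dots,n)$, for which the exceptional sets are finite (Corollary~\ref{cor:line}). The family of all matrices is admissible too.
\end{enumerate}
These are termination results. We do not bound the running time or compute the exceptional set, and the value $s=0$ may be exceptional.

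Section~\ref{sec:pre} fixes the model. Section~\ref{sec:theory} introduces finite certificates for executions and proves that enough of them exist. Section~\ref{sec:comp} explains how they are checked in finite precision, and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:ex} contains examples, including two obstructions to removing the exceptional set.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the $\ell_\infty$-norm, $d_H$ for the associated Hausdorff distance, $Y^\circ$ for the interior of $Y$, and $\ii=\sqrt{-1}$. \emph{Semialgebraic} always means semialgebraic with rational coefficients, with $\CC$ identified with $\RR^2$. A \emph{box} is a product of nondegenerate compact rational intervals. All cubes have rational vertices.

\begin{defn}\label{def:lha}
A \emph{family of linear hybrid automata (LHA)} $\A$ consists of:
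\begin{enumerate}
\item[(a)] a set $\X\subset\RR^n$ that is a finite union of compact rational polytopes, called \emph{cells}, with nonempty and pairwise disjoint interiors;
\item[(b)] a finite set of \emph{locations} and an assignment of each cell to one location, the union of the cells of $l$ being its \emph{invariant} $\Inv_l$;
\item[(c)] compact semialgebraic sets $\Init_l\subseteq\Inv_l$, not all empty, and compact semialgebraic \emph{transition relations} $G_{l,l'}\subseteq\Inv_l\times\Inv_{l'}$;
\item[(d)] a box $\Pi\subset\RR^\nu$ and, for each $l$, an $n\times n$ matrix $A_l(p)$ and a vector $u_l(p)$ with entries in $\QQ[p_1,\dots,p_\nu]$.
\end{enumerate}
Each $p\in\Pi$ determines an LHA $\A(p)$. We say that $\A$ has \emph{no resets} if $G_{l,l'}=\{(x,x):x\in\Inv_l\cap\Inv_{l'}\}$ for all $l,l'$, as in \cite{kmk}.
\end{defn}

Fix a rational $T>0$ and an integer $N\ge1$.

\begin{defn}
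A \emph{trajectory} in $l$ is a solution of $\dot x=A_l(p)x+u_l(p)$ on an interval $[0,t]$, $t\ge0$, that stays in $\Inv_l$. An \emph{execution} is a sequence of at most $N$ trajectories of total duration at most $T$. The first must start in the initial set of its location, and the end of each must be related to the start of the next by the corresponding $G_{l,l'}$.
\end{defn}

Thus, as in \cite{kmk}, executions are followed up to time $T$ or up to the $N$-th transition.

\begin{defn}
The \emph{bounded reach set} $\R(p)$ is the set of final states of executions of $\A(p)$. A \emph{bounded $\epsilon$-reach set} of $\A(p)$ is a set $S\supseteq\R(p)$ with $d_H(S,\R(p))\le\epsilon$.
\end{defn}

\begin{defn}\label{def:dt}
A point $x$ is a \emph{crossing point from $l$ to $l'$} if there is a vector $\vec n$ such that, near $x$, the sets $\Inv_l$ and $\Inv_{l'}$ coincide with the half-spaces $\langle\vec n,y-x\rangle\le0$ and $\langle\vec n,y-x\rangle\ge0$, and the vector fields of both $l$ and $l'$ at $x$ have positive inner product with $\vec n$. A point is \emph{regular} if it is a crossing point or is interior to an invariant. We call $\A(p)$ \emph{deterministic and transversal} (a DTLHA) if it has no resets, it has a single initial state, which is interior to its invariant, and every point of $\R(p)$ is regular.
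\end{defn}

This is the class of \cite{kmk}, with the existence of a normal vector at each transition made explicit.

Put $\tilde x=(x^\top,1)^\top$ and
\[
M_l=\begin{pmatrix}A_l&u_l\\0&0\end{pmatrix},
\]
so that the flow of $l$ is $\tilde x\mapsto e^{M_lt}\tilde x$. Let $\chi\in\QQ[p][X]$ be the monic squarefree part of $\prod_l\det(X-M_l)$, and let $K$ be its splitting field over $\QQ(p)$.

\begin{defn}
The family $\A$ is \emph{admissible} if each $M_l$ is diagonalizable over $K$, that is, $\chi(p,M_l(p))\equiv0$, and every element of $K$ that is algebraic over $\QQ$ is rational.
\end{defn}

\begin{lem}\label{lem:adm}
Let $D=\diag(1,\dots,n)$. The family $\A$ is admissible if either
\begin{enumerate}
\item[(i)] for some $p^*\in\QQ^\nu$, not necessarily in $\Pi$, each $A_l(p^*)$ has $n$ distinct nonzero rational eigenvalues, or
\item[(ii)] $\nu=1$ and $A_l(s)=A_l^0+sD$ with rational matrices $A_l^0$.
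\end{enumerate}
\end{lem}
\begin{proof}
In case (i), Hensel's lemma lifts the $n+1$ simple rational eigenvalues of $M_l(p^*)$ to distinct eigenvalues of $M_l$ in $\QQ[[p-p^*]]$. Hence $M_l$ is diagonalizable, and $K$ embeds in the iterated Laurent series field $\QQ((p_1-p_1^*))\cdots((p_\nu-p_\nu^*))$. A Laurent series that is algebraic over its coefficient field is constant, as one sees by differentiating its minimal polynomial. So $\QQ$ is algebraically closed in $K$.

In case (ii), apply Hensel's lemma to $D+s^{-1}A_l^0$ at $s^{-1}=0$. The eigenvalues of $A_l(s)$ are then distinct nonzero elements of $\QQ((s^{-1}))$, and we conclude in the same way.
\end{proof}

\begin{rem}
By (i), the family in which all entries of all $A_l$ are parameters is admissible. So is the closed-loop family $A_l^0+B_lF_l$ with the gains $F_l$ as parameters, provided that the rational pairs $(A_l^0,B_l)$ are controllable, because rational gains can then place the poles at $-1,\dots,-n$.
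\end{rem}

We use Tarski's decision procedure and quantifier elimination \cite{tarski}, Hermite's theorem that $e$ is transcendental, and the following known facts.

\emph{Fact 1 (Poincar\'e--Miranda \cite{miranda}).} A continuous map $f:[-1,1]^q\to\RR^q$ such that $\sigma_if_i(\sigma)>0$ whenever $|\sigma_i|=1$ has a zero.

\emph{Fact 2 (\cite{vdm}).} Call a set or map \emph{definable} if it is definable in the o-minimal structure $\RR_{\rm an}$. Semialgebraic sets are definable, as are restrictions to a box of functions analytic near that box. Definability is preserved by first-order operations and by passing to connected components. A definable set with empty interior is nowhere dense.

Every definable subset of $\RR^\nu\times\RR^k$ is a finite disjoint union of analytic cells, which we call \emph{strata}. A stratum is a definable contractible analytic manifold. Either its projection to $\RR^\nu$ has empty interior, or $p_1,\dots,p_\nu$ together with some of the other coordinates form a global analytic chart on it. In the second case we call it \emph{dominant}.

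A closed definable subset of $\Pi$ with empty interior is called \emph{thin}. It is a finite union of strata of dimension less than $\nu$. Hence it has measure zero, and it is finite if $\nu=1$.

\emph{Fact 3 (\cite[Ch.~VIII, \S4]{lang}).} Let $K$ and $\CC$ be subfields of a common field. Suppose that $\QQ$ is algebraically closed in $K$ and that a transcendence basis of $K$ over $\QQ$ is algebraically independent over $\CC$. Then complex numbers that are linearly independent over $\QQ$ are linearly independent over $K$.

\emph{Fact 4 (\cite{ax}, \cite[\S1]{ros}).} For fields $k\subseteq F$ of characteristic zero, let $\Omega_{F/k}$ be the $F$-vector space of K\"ahler differentials.
\begin{enumerate}
\item[(a)] $\dd g=0$ if and only if $g$ is algebraic over $k$.
\item[(b)] Each $k$-derivation $\partial$ of $F$ induces an additive map $L_\partial$ on $\Omega_{F/k}$ with $L_\partial(f\,\dd g)=\partial f\,\dd g+f\,\dd(\partial g)$.
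\item[(c)] If $\sum_j\beta_j\,\dd g_j/g_j=\dd g$, where the $\beta_j\in k$ are linearly independent over $\QQ$, then every $g_j$ is algebraic over $k$.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounded $\epsilon$-Reachability of an LHA}\label{sec:theory}

In this section we show that, for an admissible family and $p$ outside a thin set, every open cube that meets $\R(p)$ has a finite certificate of this fact. To cover exact reachability at the same time, we fix a compact semialgebraic \emph{target} $U\subseteq\X$ and consider executions that end in $U$. For the reach set itself, $U=\X$.

\subsection{Containment of a Trajectory in a Cell}

We first replace the requirement that a trajectory stay in a cell by conditions at its two ends, in the manner of Thom's lemma for polynomials.

Write each cell as $\Cl=\{x:c\tilde x\ge0\text{ for all }c\in\Hs_\Cl\}$, where $\Hs_\Cl$ is a finite set of rational row vectors, and let $\Hs=\bigcup_\Cl\Hs_\Cl$. Let $P_l(p)$ be the companion matrix of $\det(X-M_l(p))$, with the coefficients in its last row. Compute a rational $h>0$ such that $h\|P_l(p)\|\le1/2$ for all $l$ and all $p\in\Pi$.

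\begin{lem}\label{lem:short}
Let $x$ solve the differential equation of $l$ on $[0,t]$ with $t\le h$. For a real row vector $c$, put $f_j(\tau)=cM_l^j\tilde x(\tau)$.
\begin{enumerate}
\item[(i)] Either $f_0\equiv0$, or $f_0$ has at most $n$ zeros in $[0,t]$.
\item[(ii)] If $f_0(0)\ge0$, $f_0(t)\ge0$, and $f_j(0)f_j(t)\ge0$ for $1\le j\le n$, then $f_0\ge0$ on $[0,t]$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\dot f_j=f_{j+1}$, so $f=(f_0,\dots,f_n)^\top$ satisfies $\dot f=P_lf$ by the Cayley--Hamilton theorem. If $f(0)=0$, then $f\equiv0$. Otherwise
\[
\|f(\tau)-f(0)\|\le(e^{1/2}-1)\|f(0)\|<\|f(0)\|
\]
on $[0,t]$, so a component $f_j$ with $|f_j(0)|=\|f(0)\|$ has no zero. Rolle's theorem gives (i).

For (ii), suppose that $f_i$ does not change sign, where $1\le i\le j$. Then $f_{i-1}$ is monotone. Its end values have a nonnegative product, so it does not change sign either. Descending from $j$, we find that $f_0$ either has no zero or is monotone. In both cases $f_0\ge0$.
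\end{proof}

A \emph{schedule} $\pi$ is a sequence $(l_k,\Cl_k)_{k=1}^r$, with $\Cl_k$ a cell of $l_k$, together with a set $J\subseteq\{1,\dots,r-1\}$. We require that $|J|\le N-1$, that $l_{k+1}=l_k$ for $k\notin J$, and that
\[
r\le(N+\lceil T/h\rceil)\,(1+n(n+1)|\Hs|).
\]
There are finitely many schedules. For times $t\in\RR^r$ and states $v=(x_1,x_1',\dots,x_r,x_r')$, consider the conditions
\begin{equation}\label{eq:T}
0\le t_k\le h,\qquad t_1+\dots+t_r\le T,
\end{equation}
\begin{equation}\label{eq:S}
\begin{gathered}
x_1\in\Init_{l_1},\qquad x_k,x_k'\in\Cl_k,\qquad x_r'\in U,\\
(cM_{l_k}^j\tilde x_k)(cM_{l_k}^j\tilde x_k')\ge0\quad(c\in\Hs_{\Cl_k},\ 1\le j\le n),\\
(x_k',x_{k+1})\in G_{l_k,l_{k+1}}\quad(k\in J),\\
x_{k+1}=x_k'\quad(k\notin J,\ k<r),
\end{gathered}
\end{equation}
\begin{equation}\label{eq:F}
\tilde x_k'=e^{M_{l_k}(p)t_k}\tilde x_k .
\end{equation}
Let $\E_\pi$ be the set of all $(p,t,v)$ with $p\in\Pi$ that satisfy (\ref{eq:T})--(\ref{eq:F}) for all $k$. It is compact and definable.

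\begin{lem}\label{lem:sched}
Each point of $\E_\pi$ describes an execution of $\A(p)$ whose trajectories end at the states $x_k'$ with $k\in J\cup\{r\}$. Every execution that ends in $U$ is described in this way by some schedule.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:short}(ii), the $k$-th arc stays in $\Cl_k$. This proves the first claim.

Conversely, cut an execution into at most $N+\lceil T/h\rceil$ arcs of duration at most $h$. Cut each arc again at the zeros of those functions $cM_l^j\tilde x(\cdot)$, with $c\in\Hs$ and $0\le j\le n$, that do not vanish identically. By Lemma~\ref{lem:short}(i), this makes at most $n(n+1)|\Hs|$ cuts per arc. Inside each resulting piece all these functions have constant sign. Hence a cell of the current location that contains the midpoint of the piece contains the whole piece, and (\ref{eq:S}) holds.
\end{proof}

\subsection{Certificates for Executions}

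Next we treat the exponentials in (\ref{eq:F}) as free variables. Let $m=\deg\chi$. A \emph{root vector} at $p$ is a vector $\lambda\in\CC^m$ with distinct entries such that $\chi(p,X)=\prod_j(X-\lambda_j)$.

Let $w=w(\lambda,t)\in\CC^{2mr}$ list the numbers $t_k\re\lambda_j$ and $\ii\,t_k\im\lambda_j$. Put $\iota_i=1$ if $w_i$ is of the first kind and $\iota_i=\ii$ if it is of the second. For $z\in\CC^{2mr}$, let $z_{kj}'$ and $z_{kj}''$ be the two entries that correspond to the pair $(k,j)$. Consider the condition
\begin{equation}\label{eq:Fz}
\tilde x_k'=\sum_{j=1}^mz_{kj}'z_{kj}''\prod_{i\ne j}\frac{M_{l_k}(p)-\lambda_i}{\lambda_j-\lambda_i}\;\tilde x_k .
\end{equation}
If $\chi(p,M_{l_k}(p))=0$ and $z=e^w$ entrywise, then (\ref{eq:Fz}) is the same as (\ref{eq:F}), by Lagrange interpolation.

\begin{defn}\label{def:formal}
A \emph{formal execution} for $\pi$ is a tuple $(p,t,\lambda,z,v)$ such that $p\in\Pi$, $\lambda$ is a root vector at $p$, $\chi(p,M_l(p))=0$ for all $l$, $z_i>0$ if $\iota_i=1$, $|z_i|=1$ if $\iota_i=\ii$, and (\ref{eq:T}), (\ref{eq:S}), and (\ref{eq:Fz}) hold. If $|z_ie^{-w_i}-1|<1$ for all $i$, its \emph{defect} is the vector $\delta$ with
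\[
\delta_i=\Log(z_ie^{-w_i})\in\iota_i\RR,
\]
where $\Log$ is the principal logarithm.
\end{defn}

Being a formal execution is a semialgebraic condition. It will be essential that $t$ occurs in it only through the rational linear inequalities (\ref{eq:T}).

For an integer matrix $\Gamma$, we write $z^\Gamma=1$ if $\prod_iz_i^{\Gamma_{ki}}=1$ for every row $k$.

\begin{defn}\label{def:cert}
Let $B\subseteq\Pi$ be a box and $O\subset\RR^n$ an open cube. A \emph{certificate} for $(B,O)$ consists of a schedule, a set $I\subseteq\{1,\dots,2mr\}$, an integer matrix $\Gamma$ whose columns with index outside $I$ are linearly independent, and a continuous semialgebraic map
\[
B\times[-1,1]^I\ni(p,\sigma)\longmapsto(t,\lambda,z,v)
\]
such that, for all $(p,\sigma)$,
\begin{enumerate}
\item[(a)] $(p,t,\lambda,z,v)$ is a formal execution with $x_r'\in O$, $\Gamma w=0$, and $z^\Gamma=1$;
\item[(b)] $|z_ie^{-w_i}-1|<1$ for all $i$, and $\|\Gamma\delta\|<1$;
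\item[(c)] $\sigma_i\delta_i/\iota_i>0$ whenever $i\in I$ and $|\sigma_i|=1$.
\end{enumerate}
The set $I$ and the matrix $\Gamma$ may be empty.
\end{defn}

\begin{lem}\label{lem:sound}
If $(B,O)$ has a certificate, then $\R(p)\cap U\cap O\ne\emptyset$ for every $p\in B$.
\end{lem}
\begin{proof}
Fix $p\in B$. By (c) and Fact~1, there is a $\sigma$ at which $\delta_i=0$ for all $i\in I$. By (a), each entry of $\Gamma\delta$ has exponential $1$, so $\Gamma\delta=0$ by (b). The condition on the columns of $\Gamma$ now gives $\delta=0$. Thus $z=e^w$ and $(p,t,v)\in\E_\pi$, and Lemma~\ref{lem:sched} applies.
\end{proof}

\subsection{Independence Property of the Exponentials}

To obtain condition (c), we must be able to move the defects $\delta_i$, $i\in I$, independently. The next lemma provides this. The middle of its proof is Ax's argument \cite{ax}, and the use of linear disjointness follows \cite{bkw}. The last step deals with inhomogeneous relations such as $t_1+\dots+t_r=T$.

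\begin{lem}\label{lem:indep}
Let $W$ be a dominant stratum, and let $F$ be the fraction field of the ring of complex-valued real analytic functions on $W$. Let $K\subseteq F$ be a finite extension of $\QQ(p)$ in which $\QQ$ is algebraically closed. Let $w_1,\dots,w_q$ be analytic functions on $W$ that are linearly independent over $\QQ$, and put $z_i=e^{w_i}$ and
\[
V=\Big\{a\in K^q:\sum\nolimits_ia_iw_i\in K\Big\}.
\]
If $c$ lies in the $F$-span of $V$ and $\sum_ic_i\,\dd z_i/z_i=0$ in $\Omega_{F/K}$, then $c=0$.
\end{lem}
\begin{proof}
The map $w\mapsto\dd(e^w)/e^w$ is additive, hence $\QQ$-linear. We may therefore replace the $w_i$ by any basis of their $\QQ$-span. Choose it so that $w_{q'+1},\dots,w_q$ form a basis of the constant functions in the span, with $w_q=1$ if $1$ belongs to the span. Then no nontrivial rational combination of $w_1,\dots,w_{q'}$ is constant.

Put $\omega_i=\dd z_i/z_i-\dd w_i$. Each $a\in V$ satisfies $\sum_ia_i\,\dd w_i=0$ in $\Omega_{F/K}$, and so $\sum_ic_i\omega_i=0$ there. The elements of $K$ are algebraic over $\CC(p)$, so this relation also holds in $\Omega_{F/\CC(p)}$, which is the quotient of $\Omega_{F/\CC}$ by the span of the $\dd p_j$. Thus, for some $b_j\in F$,
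\[
\sum_{i\le q'}c_i\omega_i=\sum_jb_j\,\dd p_j\qquad\text{in }\Omega_{F/\CC}.
\]
Each partial derivative $\partial$ in the chart of $W$ defines a linear form $\dd g\mapsto\partial g$ on $\Omega_{F/\CC}$, and this form vanishes on every $\omega_i$. Taking $\partial=\partial/\partial p_j$ gives $b_j=0$.

We claim that $\omega_1,\dots,\omega_{q'}$ are linearly independent in $\Omega_{F/\CC}$. If not, take a relation $\sum_i\gamma_i\omega_i=0$ of minimal support with one coefficient equal to $1$. Since
\[
L_\partial(\dd z_i/z_i)=\dd(\partial z_i/z_i)=\dd(\partial w_i)=L_\partial(\dd w_i),
\]
applying $L_\partial$ gives the shorter relation $\sum_i(\partial\gamma_i)\omega_i=0$. Hence all partial derivatives of the $\gamma_i$ vanish, and $\gamma_i\in\CC$. Write $\gamma_i=\sum_jn_{ij}\beta_j$ with integers $n_{ij}$ and $\QQ$-independent $\beta_j\in\CC$. With $g_j=\exp(\sum_in_{ij}w_i)$, the relation becomes
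\[
\sum_j\beta_j\,\dd g_j/g_j=\dd\Big(\sum_i\gamma_iw_i\Big).
\]
By Fact~4(c), each $g_j$ is constant, and therefore so is $\sum_in_{ij}w_i$. This forces all $n_{ij}=0$, a contradiction. The claim follows, and with it $c_1=\dots=c_{q'}=0$.

Write $c$ as a combination of vectors $a\in V$ with coefficients in $F$ that are linearly independent over $K$. Each of these vectors has $a_1=\dots=a_{q'}=0$. It therefore gives a $K$-linear relation among the complex numbers $1,w_{q'+1},\dots,w_q$. Fact~3 applies, because the functions $p_j$ are algebraically independent over $\CC$.

If $1$ is not in the span of the $w_i$, these numbers are independent over $\QQ$, hence over $K$, and $c=0$. Otherwise $w_q=1$, and the same reasoning shows that $c_i=0$ for $i<q$. The hypothesis then reads $c_q\,\dd e/e=0$ in $\Omega_{F/K}$. By Hermite's theorem and Fact~3, $e$ is transcendental over $K$. So $\dd e\ne0$ by Fact~4(a), and $c_q=0$.
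\end{proof}

\subsection{Existence of Certificates}

Let $\Delta\in\QQ[p]$ be the discriminant of $\chi$. It is a nonzero polynomial.

\begin{lem}\label{lem:exist}
Let $\A$ be admissible, and let $W\subseteq\E_\pi$ be a dominant stratum on which $\Delta$ has no zero. There is a definable analytic function $g\not\equiv0$ on $W$ with the following property. If $g(p^*,t^*,v^*)\ne0$ and the final state in $v^*$ lies in an open cube $O$, then $(B,O)$ has a certificate for some box $B$ with $p^*\in B^\circ$.
\end{lem}
\begin{proof}
Let $F$ be as in Lemma~\ref{lem:indep}. Since $W$ is contractible and $\Delta\ne0$ on it, there is an analytic root vector $\lambda$ on $W$. It is definable, because its graph is a connected component of a definable covering of $W$. Locally it is a semialgebraic function of $p$ alone.

Identify $K$ with $\QQ(p,\lambda)\subseteq F$. Complex conjugation permutes the $\lambda_j$, so $K$ is closed under conjugation and contains $\re\lambda_j$ and $\ii\im\lambda_j$. Put $w=w(\lambda,t)$ and $z=e^w$. As $w$ is bounded, $z$ is definable. Let $\xi$ be the list of the real functions $\re\lambda$, $\im\lambda$, $\re z$, $\im z$, and $v$ on $W$.

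We call $(p^*,t^*,v^*)$ the base point. In what follows we \emph{require} finitely many nonzero functions in the ring $\QQ[\ii][p,t,\xi]\subseteq F$ not to vanish at the base point. They are chosen independently of that point, and $g$ is their product.

\emph{Step 1: the times.} Choose a list $\theta$ among the functions $t_k$ such that $1$ and the $\theta_j$ form a basis of the $K$-span of $1,t_1,\dots,t_r$. Then
\begin{equation}\label{eq:times}
t=t^{(0)}+\sum_{j\ge1}\theta_jt^{(j)},\qquad w=w^{(0)}+\sum_{j\ge1}\theta_jw^{(j)},
\end{equation}
where the vectors $t^{(j)}$ and $w^{(j)}=w(\lambda,t^{(j)})$ have entries in $K$. The $t^{(j)}$ are real-valued, since conjugating the first expansion gives another one. We require their denominators not to vanish. Near $p^*$ they are then analytic semialgebraic functions of $p$.

Choose $I$ such that $(w_i)_{i\in I}$ is a basis of the $\QQ$-span of the functions $w_i$. Let $\Gamma$ have one integer row for each $i\notin I$, expressing a nonzero multiple of $w_i$ in this basis. Its columns outside $I$ are independent, and $\Gamma w=0$ and $z^\Gamma=1$ on $W$.

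Because $1$ and the $\theta_j$ are independent over $K$, any rational affine relation among the entries of $t$ or of $w$ that holds on $W$ remains true when $\theta$ in (\ref{eq:times}) is made a free variable. This applies to $\Gamma w=0$, and to each inequality of (\ref{eq:T}) that is an equality throughout $W$. We require the other inequalities of (\ref{eq:T}) to be strict at the base point.

\emph{Step 2: the remaining variables.} Choose among the entries of $\xi$ a transcendence basis $y$ of $\QQ(p,\xi)$ over $\QQ(p)$. Let $\mu_k\in\QQ[p,y,X]$ be the minimal polynomial of $\xi_k$ over $\QQ(p,y)$, with denominators cleared. We require $(\partial\mu_k/\partial X)(p,y,\xi_k)$ not to vanish. The implicit function theorem gives a real analytic map $\Phi(p,y)$ on an open rational box around $(p^*,y^*)$ such that $\xi=\Phi(p,y)$ on $W$ near the base point. This map is semialgebraic, since $\Phi_k$ is the only root of $\mu_k$ in a suitable rational interval.

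If a rational polynomial $P(p,\xi)$ vanishes on $W$, then $\psi(p,y)=P(p,\Phi(p,y))$ vanishes identically. Indeed, $\psi$ is analytic and algebraic over $\QQ(p,y)$. Were it nonzero, it would satisfy a polynomial equation over $\QQ[p,y]$ with nonzero constant term. That term would vanish on an open subset of $W$, hence on $W$, contrary to the algebraic independence of $(p,y)$.

The conditions of Definition~\ref{def:formal} other than (\ref{eq:T}), together with $z^\Gamma=1$, are equivalent to a quantifier-free formula in $(p,\xi)$ with rational coefficients. This formula holds on $W$. We require each of its polynomials that is not identically zero on $W$ to be nonzero at the base point. All its polynomials then have constant sign on the graph of $\Phi$ near $(p^*,y^*)$, so the formula holds there. In particular, the $\lambda$-part of $\Phi(p,y)$ is a root vector at $p$, and by continuity it is the one used in Step~1.

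Now let $p$, $\theta$, and $y$ vary \emph{independently} near $(p^*,\theta^*,y^*)$. Define $t$ by (\ref{eq:times}) and $(\lambda,z,v)$ by $\Phi$. We have shown that this gives formal executions satisfying condition (a) of Definition~\ref{def:cert}. Their defect $\delta(p,\theta,y)$ is analytic and vanishes at $(p^*,\theta^*,y^*)$.

\emph{Step 3: the rank of the defect.} We have
\[
\frac{\partial\delta_i}{\partial\theta_j}=-w_i^{(j)},\qquad
\frac{\partial\delta_i}{\partial y_j}=\frac1{z_i}\frac{\partial z_i}{\partial y_j}=:\rho_{ij}.
\]
Implicit differentiation of the $\mu_k$ expresses $\rho_{ij}$ as a rational function of $(p,\xi)$ over $\QQ(\ii)$ that does not depend on the base point. We may thus regard $\rho_{ij}$ as an element of $F$. The same differentiation in $\Omega_{F/K}$, where $\dd p=0$ and $\dd\ii=0$, gives
\[
\dd z_i/z_i=\sum\nolimits_j\rho_{ij}\,\dd y_j .
\]
Suppose that $c\in F^I$ is a linear relation among the rows $i\in I$ of the matrix $(-w_i^{(j)}\mid\rho_{ij})_{j\ge1}$. Then $\sum_ic_i\,\dd z_i/z_i=0$. Also, $c$ solves the system $\sum_ic_iw_i^{(j)}=0$, $j\ge1$, whose coefficients lie in $K$. So $c$ is an $F$-combination of solutions $a\in K^I$, and by (\ref{eq:times}) each of these satisfies
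\[
\sum\nolimits_ia_iw_i=\sum\nolimits_ia_iw_i^{(0)}\in K .
\]
Lemma~\ref{lem:indep} gives $c=0$. Hence some minor of order $|I|$ is a nonzero element of $F$. We require its numerator and denominator not to vanish.

\emph{Step 4: the certificate.} By Step~3, the real map
\[
(\theta,y)\longmapsto\big(\delta_i(p^*,\theta,y)/\iota_i\big)_{i\in I}
\]
has a surjective differential at $(\theta^*,y^*)$. Let $H$ be a right inverse of this differential. At $(\theta,y)=(\theta^*,y^*)+\gamma H\sigma$, the map has the value $\gamma\sigma+O(\gamma^2)$, uniformly for $\sigma\in[-1,1]^I$. For small $\gamma>0$, these points lie in the neighborhood of Step~2, and (b) and (c) hold at $p=p^*$.

Conditions (b) and (c) are strict inequalities on compact sets. They persist when $(\theta^*,y^*)$ and $\gamma H$ are replaced by close rational approximations and $p$ ranges over a small box around $p^*$. The resulting map is semialgebraic and is the desired certificate.
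\end{proof}

We can now state the main result of this section.

\begin{thm}\label{thm:dense}
Given an admissible family $\A$, bounds $T$ and $N$, and a compact semialgebraic target $U$, there is a thin set $Z\subset\Pi$ with the following property. If $p\in\Pi\setminus Z$ and an open cube $O$ meets $\R(p)\cap U$, then $(B,O)$ has a certificate for some box $B$ with $p\in B^\circ$.
\end{thm}
\begin{proof}
For each schedule, decompose $\E_\pi\cap\{\Delta\ne0\}$ into strata. Let $Z$ be the closure of the union of
\begin{enumerate}
\item[(i)] the zero set of $\Delta$ in $\Pi$;
\item[(ii)] the projections of the strata that are not dominant;
\item[(iii)] for each dominant stratum $W$, the set of $p$ such that the function $g$ of Lemma~\ref{lem:exist} vanishes on a nonempty relatively open subset of the fiber $W_p$.
\end{enumerate}
These are finitely many definable sets, and those in (i) and (ii) have empty interior. The zero set of $g$ has measure zero in the chart of $W$, so the sets in (iii) have measure zero by Fubini's theorem. Hence $Z$ is thin, by Fact~2.

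Let $p\notin Z$, and let $O$ meet $\R(p)\cap U$. By Lemma~\ref{lem:sched}, some $\E_\pi$ has a point over $p$ whose final state lies in $O$. By (i) and (ii), this point belongs to a dominant stratum $W$. The points of $W_p$ with final state in $O$ form a nonempty relatively open set, so by (iii) one of them has $g\ne0$. Lemma~\ref{lem:exist} applies to that point.
\end{proof}

Note that $Z$ does not depend on $O$. This is why one exceptional set will serve for every $\epsilon$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computing a Bounded $\epsilon$-Reach Set of an LHA}\label{sec:comp}

We now describe the tests used by the algorithm. Each test may run forever, but its conclusion is correct when it succeeds. Admissibility is not needed in this section.

\subsection{Tests under Finite Precision}

\begin{lem}\label{lem:tests}
\begin{enumerate}
\item[(i)] There is a \emph{certificate test} that succeeds on $(B,O)$ exactly when this pair has a certificate.
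\item[(ii)] Suppose that a closed semialgebraic condition on $(p,t,v)$ is given for each schedule. There is an \emph{exclusion test} that succeeds on a box $B$ exactly when no point of any $\E_\pi$ with $p\in B$ satisfies the condition. If no such point lies over $p^*$, the test succeeds on all sufficiently small boxes containing $p^*$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Y$ be a compact semialgebraic set. Let $\varphi:Y\to\RR$ be built from continuous semialgebraic functions by sums, products, norms, scalar and matrix exponentials, and $\Log$ on the disk $|\zeta-1|<1$. If $\varphi>0$ on $Y$, this can be confirmed as follows. Cut $Y$ by a grid of mesh $2^{-k}$. Use Tarski's procedure to discard the empty pieces and to enclose the range of each semialgebraic function on each piece to within $2^{-k}$. Then bound $\varphi$ by interval arithmetic of increasing precision. By uniform continuity the widths of the bounds tend to zero, so all lower bounds are positive for large $k$.

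For (i), enumerate all candidates for a certificate. Continuity and condition (a) are decidable by Tarski's procedure. Conditions (b) and (c) are finitely many statements of the form just treated, and we check them in the order listed.

For (ii), let $Y$ be defined by $p\in B$, (\ref{eq:T}), (\ref{eq:S}), and the given condition. For each schedule, apply the procedure above to
\[
\varphi=\sum\nolimits_k\big\|\tilde x_k'-e^{M_{l_k}(p)t_k}\tilde x_k\big\|.
\]
The points of the $\E_\pi$ that satisfy the condition project onto a compact subset of $\Pi$, which gives the last claim.
\end{proof}

\subsection{A Test for the Deterministic and Transversal Case}

Exclusion tests also recover the case treated in \cite{kmk}, even at exceptional parameters. Here $U=\X$.

\begin{lem}\label{lem:dt}
There is a \emph{crossing test} whose success on $(B,O)$ implies that $O$ meets $\R(p)$ for all $p\in B$. If $\A(p^*)$ is a DTLHA and $O$ meets $\R(p^*)$, the test succeeds on all sufficiently small boxes containing $p^*$.
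\end{lem}
\begin{proof}
The pairs $(p,x)$ with $x$ regular form a relatively open semialgebraic subset of $\Pi\times\X$. Let $E_l$ be the closure of the set of pairs in which $x$ is a crossing point from $l$. A regular pair lies in $E_l$ only if $x$ is such a crossing point.

For $T'\in[0,T]$, call an execution \emph{$T'$-complete} if either its duration is $T'$, or its duration is at most $T'$ and it has $N$ trajectories, with consecutive ones in different locations and each ending in the set $E_l$ of its location. For rational $T'$ and a given schedule, this is a closed semialgebraic condition.

The test first checks the conditions of Definition~\ref{def:dt} on resets and on the initial state. It then excludes, over $B$,
\begin{enumerate}
\item[(i)] executions that end at a point which is not regular;
\item[(ii)] for some rational $T'\in[0,T]$, found by a parallel search, $T'$-complete executions that end outside $O$.
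\end{enumerate}

Suppose that $\A(p)$ is a DTLHA, as (i) ensures. From a regular point exactly one motion is possible for a short positive time, so all executions are initial parts of one curve $x(\cdot)$. By compactness there is a longest execution, of duration $t_f$. It could be prolonged unless $t_f=T$ or $x(t_f)$ is the $N$-th crossing point on the curve. It follows that $T'$-complete executions exist and that all of them end at $x(\min\{T',t_f\})$.

The exclusion in (ii) therefore says that this point lies in $O$, which proves the first claim. Conversely, if $O$ meets $\R(p^*)=x([0,t_f])$, then by continuity some rational $T'$ has this property. The second claim follows from Lemma~\ref{lem:tests}(ii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm for Bounded $\epsilon$-Reach Set Computation of an LHA}\label{sec:algo}

Algorithm~\ref{alg:main} combines the three tests, with $U=\X$. The parameter $p\in\Pi^\circ$ may be any real vector. It is accessed only through rational approximations of requested accuracy, which suffice to list the boxes $B\subseteq\Pi$ with $p\in B^\circ$.

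\begin{algorithm}
\KwIn{$\A$, $T$, $N$, a rational $\epsilon>0$, and $p\in\Pi^\circ$}
Cover $\X$ by finitely many closed cubes $Q$ of side $\epsilon/2$\;
\ForEach{$Q$}{
let $O_Q$ be the concentric open cube of side $\epsilon$\;
interleave, over all boxes $B\subseteq\Pi$ with $p\in B^\circ$, the exclusion test for $x_r'\in Q$ and the certificate and crossing tests for $(B,O_Q)$, until one succeeds\;
let $B_Q$ be the box on which it succeeded\;
discard $Q$ if it was the exclusion test, and keep $Q$ otherwise\;
}
\Return{$B^*=\bigcap_QB_Q$ and the union $S$ of the kept cubes}\;
\caption{Computation of a bounded $\epsilon$-reach set.}
\label{alg:main}
\end{algorithm}

The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $\A$ be a family of LHA, with bounds $T$ and $N$.
\begin{enumerate}
\item[(i)] If Algorithm~\ref{alg:main} terminates, then $p$ is interior to $B^*$, and $S$ is a bounded $\epsilon$-reach set of $\A(p')$ for every $p'\in B^*$.
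\item[(ii)] If $\A$ is admissible, there is a thin set $Z$, depending only on $\A$, $T$, and $N$, such that the algorithm terminates for every $p\in\Pi^\circ\setminus Z$ and every rational $\epsilon>0$.
\item[(iii)] If $p\in\Pi^\circ$ and $\A(p)$ is a DTLHA, the algorithm terminates for every rational $\epsilon>0$, whether or not $\A$ is admissible.
\end{enumerate}
\end{thm}
\begin{proof}
The point $p$ is interior to each of the finitely many boxes $B_Q$. Let $p'\in B^*$. By Lemmas~\ref{lem:sched} and~\ref{lem:tests}, no discarded cube meets $\R(p')$, so $\R(p')\subseteq S$. If $Q$ is kept, then $O_Q$ meets $\R(p')$ by Lemma~\ref{lem:sound} or Lemma~\ref{lem:dt}. Every point of $Q$ is then within $3\epsilon/4$ of $\R(p')$. This proves (i).

For (ii), take $Z$ from Theorem~\ref{thm:dense} with $U=\X$. If $Q$ misses $\R(p)$, an exclusion test succeeds. If $Q$ meets $\R(p)$, then so does $O_Q$, and a certificate test succeeds by Theorem~\ref{thm:dense} and Lemma~\ref{lem:tests}(i). The same argument with Lemma~\ref{lem:dt} proves (iii).
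\end{proof}

Since certificates establish the existence of exact executions, they also decide reachability with no tolerance.

\begin{thm}\label{thm:exact}
There is an algorithm that, given an admissible family $\A$, bounds $T$ and $N$, a compact semialgebraic set $U\subseteq\X$, and approximations to $p\in\Pi^\circ$, answers whether $\R(p)$ meets $U$. It never answers incorrectly, and it terminates for all $p$ outside a thin set that depends only on $\A$, $T$, $N$, and $U$.
\end{thm}
\begin{proof}
Use the target $U$ in (\ref{eq:S}), and fix an open cube $O\supset\X$. For all boxes $B\subseteq\Pi$ with $p\in B^\circ$, interleave the exclusion test, with no further condition, and the certificate test for $(B,O)$. Correctness follows from Lemmas~\ref{lem:sched} and~\ref{lem:sound}, and termination from Lemma~\ref{lem:tests} and Theorem~\ref{thm:dense}.
\end{proof}

\begin{cor}\label{cor:line}
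Take any LHA as in Definition~\ref{def:lha} with constant rational $A_l$ and $u_l$, and any bounds $T$ and $N$. Let $\A(s)$ be obtained by replacing each $A_l$ with $A_l+s\diag(1,\dots,n)$ and changing nothing else. For all but finitely many $s\in(-1,1)$, Algorithm~\ref{alg:main} computes a bounded $\epsilon$-reach set of $\A(s)$ for every rational $\epsilon>0$. For each compact semialgebraic target, the algorithm of Theorem~\ref{thm:exact} terminates for all but finitely many $s\in(-1,1)$.
\end{cor}
\begin{proof}
The family is admissible by Lemma~\ref{lem:adm}(ii), and thin subsets of $[-1,1]$ are finite.
\end{proof}

In particular, both algorithms terminate for all sufficiently small $s\ne0$, including the rational ones. The next consequence has no exceptional inputs.

\begin{cor}
Given an admissible family, bounds $T$ and $N$, and rational $\epsilon,\eta>0$, one can compute finitely many boxes that cover $\Pi$ up to volume $\eta$, and for each box a set that is a bounded $\epsilon$-reach set for all parameters in it. Given also a compact semialgebraic target $U$, one can compute the volume of $\{p\in\Pi:\R(p)\cap U\ne\emptyset\}$ to within $\eta$.
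\end{cor}
\begin{proof}
The tests depend on the boxes and not on $p$, so all possible outputs $(B^*,S)$ of Algorithm~\ref{alg:main} can be enumerated. By Theorem~\ref{thm:main}, their boxes cover $\Pi$ up to a null set. Stop when the uncovered volume is less than $\eta$. For the second claim, do the same with the boxes on which a test in the proof of Theorem~\ref{thm:exact} succeeds.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples and Limits of the Algorithm}\label{sec:ex}

The automata in this section have no resets.

\subsection{An Example with a Persistent Corner Transition}

Divide $\X=[-2,2]^2$ into its four quadrants, each a location with $A_l=s\diag(1,2)$. Let the input be $(1,1)$ in the southwest and northeast, $(-1,1)$ in the northwest, and $(1,-1)$ in the southeast. Start from the segment joining $(-1,-\frac12)$ to $(-\frac12,-1)$, and take $T=N=2$.

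For every small $|s|$, exactly one initial state flows into the origin. From there an execution can continue through the northeast quadrant to a point near $(\frac54,\frac54)$. Executions from the other initial states never enter the interior of that quadrant. Thus $\R(s)$ contains a point at distance more than $1$ from everything reached through deterministic and transversal transitions. The parameter does not remove the degenerate transition, and any $\epsilon$-reach set must account for it. Corollary~\ref{cor:line} covers this automaton.

\subsection{The Role of the Exceptional Set}

If $p$ is known only through approximations, no algorithm can avoid exceptions, even for admissible families. Let $\Inv_1=[0,1]^2$ and $\Inv_2=[0,1]\times[1,2]$, with dynamics $\dot x=-x+(2,2+p)^\top$ and $\dot x=-x+(0,2)^\top$ respectively. Start at the origin, and take $\Pi=[-1,1]$ and $T=N=2$. The family is admissible, since $M_l^2=-M_l$.

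For $p<0$ the execution stops at the right edge of $\Inv_1$, so $x_2<1$ on $\R(p)$. For $p=0$ it reaches $(1,1)$ at time $\ln2$ and continues to $x_2=2-2e^{-2}>3/2$. No set is a $\frac12$-reach set in both cases. An algorithm that halts at $p=0$ after reading finitely many approximations, all equal to $0$, would return the same set for some $p<0$.

If the data are exact rational numbers, the obstruction is of another kind.

\begin{prop}
Suppose that some algorithm computes a bounded $\frac13$-reach set for every LHA with rational data, two locations, no resets, one initial state, and $N=2$. Then it is decidable, given rational $A$, $c$, $x_0$, and $T_0>0$, whether $c^\top e^{At}x_0=0$ for some $t\in[0,T_0]$.
\end{prop}
\begin{proof}
We may assume that $c^\top x_0>0$. Compute a cube $Q$ centered at the origin that contains $e^{At}x_0$ for $0\le t\le T_0$. Split $\X=Q\times[0,T_0]\times[0,1]$ into the cells $c^\top x\ge0$ and $c^\top x\le0$, with vector fields $(Ax,1,0)$ and $(0,0,1)$ respectively. Start at $(x_0,0,0)$ and put $T=T_0+1$.

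If a zero exists, the last coordinate can reach $1$. Otherwise it is $0$ on the whole reach set. A $\frac13$-reach set therefore has a point with last coordinate above $\frac12$ exactly when a zero exists.
\end{proof}

So an algorithm that always handled $s=0$ in Corollary~\ref{cor:line} would solve the bounded continuous Skolem problem for rational data.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For admissible families of linear hybrid automata with rational geometry, bounded $\epsilon$-reach sets can be computed without determinism, transversality, or a single initial state, for all parameters outside a thin set that does not depend on $\epsilon$. Every rational automaton lies on a segment along which this set is finite.

The algorithm finds its certificates by exhaustive search and is not meant as a practical procedure. A direct construction of the certificates, a bound on their size, and an effective bound on the number of exceptional values are left open.

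\begin{thebibliography}{99}
\bibitem{hkpv} T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya, ``What's decidable about hybrid automata?'' \emph{J. Comput. Syst. Sci.}, vol.~57, 1998.
\bibitem{kmk} K.-D. Kim, S.~Mitra, and P.~R. Kumar, ``Bounded $\epsilon$-reach set computation of a class of deterministic and transversal linear hybrid automata,'' arXiv:1205.3426, 2012.
\bibitem{collins} P.~Collins, ``Semantics and computability of the evolution of hybrid systems,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011.
\bibitem{wkba} M.~Wetzlinger, N.~Kochdumper, S.~Bak, and M.~Althoff, ``Fully-automated verification of linear systems using inner- and outer-approximations of reachable sets,'' arXiv:2209.09321, 2022.
\bibitem{franzle} M.~Fr\"anzle, ``Analysis of hybrid systems: An ounce of realism can save an infinity of states,'' in \emph{Proc. CSL}, 1999.
\bibitem{ratschan} S.~Ratschan, ``Safety verification of non-linear hybrid systems is quasi-decidable,'' \emph{Formal Methods Syst. Des.}, vol.~44, 2014.
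\bibitem{gao} S.~Gao, S.~Kong, W.~Chen, and E.~Clarke, ``Delta-complete analysis for bounded reachability of hybrid systems,'' arXiv:1404.7171, 2014.
\bibitem{ap} N.~Abou El Wafa and A.~Platzer, ``Complete robust hybrid systems reachability,'' arXiv:2602.22853, 2026.
\bibitem{lpy} G.~Lafferriere, G.~J. Pappas, and S.~Yovine, ``Symbolic reachability computation for families of linear vector fields,'' \emph{J. Symbolic Comput.}, vol.~32, 2001.
\bibitem{cow} V.~Chonev, J.~Ouaknine, and J.~Worrell, ``On the Skolem problem for continuous linear dynamical systems,'' in \emph{Proc. ICALP}, 2016.
\bibitem{mw} A.~Macintyre and A.~J. Wilkie, ``On the decidability of the real exponential field,'' in \emph{Kreiseliana}. A K Peters, 1996.
\bibitem{bkw} M.~Bays, J.~Kirby, and A.~J. Wilkie, ``A Schanuel property for exponentially transcendental powers,'' \emph{Bull. London Math. Soc.}, vol.~42, 2010.
\bibitem{ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.
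\bibitem{js} G.~Jones and T.~Servi, ``On the decidability of the real field with a generic power function,'' \emph{J. Symbolic Logic}, vol.~76, pp.~1418--1428, 2011.
\bibitem{tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd~ed. Univ. of California Press, 1951.
\bibitem{miranda} C.~Miranda, ``Un'osservazione su un teorema di Brouwer,'' \emph{Boll. Un. Mat. Ital.}, ser.~2, vol.~3, 1940.
\bibitem{vdm} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, 1996.
\bibitem{lang} S.~Lang, \emph{Algebra}, 3rd~ed. Addison-Wesley, 1993.
\bibitem{ros} M.~Rosenlicht, ``On Liouville's theory of elementary functions,'' \emph{Pacific J. Math.}, vol.~65, no.~2, 1976.
\end{thebibliography}

\end{document}
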